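# Lower Bounds for Recursive Shrinkage of the Global Minimum Variance Portfolio in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bodnar, Parolya and Schmid shrink the sample global minimum variance (GMV) portfolio toward a target, and suggest the previous weights as that target. We determine how far this can improve their estimator when the weights of $p$ assets are updated daily on a rolling window of $n$ returns. We assume i.i.d. returns generated by independent components with finite fourth moments, an arbitrary positive definite covariance matrix, and a suboptimal initial target. First $p/n\to c\in(0,1)$, and then the horizon grows.

There is a sharp threshold at the root $c^*\approx0.684$ of $-\log(1-c)=c+c^2$. For $c\le c^*$ the recursion learns the GMV portfolio. For $c>c^*$ its relative loss tends to an explicit positive constant, even if the initial target was better. The same constant is a lower bound for all rules with intensities in $[0,1)$ that respond to a positive estimated loss with an intensity much larger than $1/n$, including rules that know the covariance matrix. More generally, we find the exact trade-off between the speed of response and the long-run loss. A damped rule learns for every $c<1$, with the best rate and constant possible for such intensities.

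## 1 Introduction

In the theory of Markowitz (1952), the least risky fully invested portfolio depends only on the covariance matrix $\Sigma_n$ of the returns. Its weights and variance are
$$
w_{GMV}=\frac{\Sigma_n^{-1}\mathbf 1}{\mathbf 1'\Sigma_n^{-1}\mathbf 1},\qquad \sigma^2_{GMV}=\frac1{\mathbf 1'\Sigma_n^{-1}\mathbf 1}.
$$
A portfolio $w$ with $w'\mathbf 1=1$ is judged by its relative loss $R(w)=w'\Sigma_nw/\sigma^2_{GMV}-1$. The traditional estimator $\hat w$ uses the sample covariance matrix $S$ in place of $\Sigma_n$. Its loss tends to $c/(1-c)$ when $c_n=p/n\to c<1$.

Frahm and Memmel (2010) reduced this loss by shrinking toward a target $b$. Bodnar, Parolya and Schmid (2018), henceforth BPS, found the asymptotically best intensity. Their bona fide estimator is $\hat\alpha\hat w+(1-\hat\alpha)b$, where
$$
\hat\alpha=\frac{(1-c_n)\hat R}{c_n+(1-c_n)\hat R},\qquad \hat R=(1-c_n)\,b'Sb\;\mathbf 1'S^{-1}\mathbf 1-1. \tag{1.1}
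$$
For a nonrandom target, this step raises the reciprocal of the loss by $(1-c)/c$ in the limit, so it is natural to repeat it. In the arXiv version of their paper, BPS admit targets that are independent of the latest return (Section 2.1). They also suggest the previous weights as a target, in the spirit of Bayesian updating (Section 2.4). Their empirical study uses a window that rolls daily, although with a fixed target. We ask how much can be gained by combining these ingredients.

The closest earlier work is Bodnar, Parolya and Thorsén (2023). They shrink toward the holding portfolio at a fixed number of dates, on disjoint or expanding samples, and derive intensities adapted to those designs. In regression, the risk of an average of fits on overlapping samples was computed by LeJeune et al. (2020) and Patil et al. (2023). Du et al. (2023) and Bellec et al. (2023) showed that generalized cross-validation is inconsistent for finite ensembles, and the latter corrected it. The pointwise formulas in our Lemma 5.1 are portfolio versions of these regression results.

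Those papers do not study the feedback that arises here. The previous weights were fitted to almost the same data, so $\hat R$ underestimates their loss. This bias determines the next intensity, which in turn changes the bias, and the loop runs $n$ times per window.

We prove lower bounds for all intensities in $[0,1)$ with a given speed of response to $\hat R$. We then identify the limit of the loop and show that the bounds are attained. At infinite speed they are attained by the positive part of (1.1). Its failure above $c^*$ therefore cannot be cured by another rule of that kind.

Section 2 states the results, Section 3 evaluates the constants, and Section 4 summarizes. The proofs are in the appendix (Section 5).

## 2 Recursive shrinkage estimator for the GMV portfolio

The return vector on day $i>-n$ is $y_i=\mu_n+\Sigma_n^{1/2}z_i$. We assume the following throughout.

**(A1)** $\Sigma_n$ is nonrandom and positive definite, and $p/n\to c\in(0,1)$.

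**(A2)** The entries of all $z_i$ are i.i.d. from a fixed law with mean zero, variance one and finite fourth moment.

**(A3)** The initial target $b$ is nonrandom, $b'\mathbf 1=1$, and $R(b)\to R_b\in(0,\infty)$.

For $t\ge0$, let $S_t$ be the centered sample covariance matrix, with divisor $n$, of the window $W_t=\{t-n+1,\dots,t\}$. Let $\hat w_t$ be the corresponding traditional estimator. Starting from $b_{-1}=b$, put
$$
b_t=\alpha_t\hat w_t+(1-\alpha_t)b_{t-1},\qquad R_t=R(b_t). \tag{2.1}
$$
We write $\hat R_t$ and $\hat\alpha_t$ for (1.1) computed from $S_t$ and $b_{t-1}$. The target $b_{t-1}$ is independent of $y_t$ whenever the intensities use only the data available. Time is measured in windows, $\tau=t/n$.

A *rule* is any array of random intensities $\alpha_t\in[0,1)$. It may depend on $n$, on the date, on all past and future returns, and on $\Sigma_n$.

**Definition.** A rule has *gain* $\gamma\in(0,\infty)$ if, for all $T,\varepsilon>0$,
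$$
P\big(n\alpha_t\ge\gamma\hat R_t-\varepsilon\ \text{ for all }0\le t\le Tn\big)\to1 .
$$
It has gain $\infty$ if it has every finite gain. It *learns* if $\lim_{\tau\to\infty}\limsup_nP(R_{\lfloor\tau n\rfloor}>\varepsilon)=0$ for all $\varepsilon>0$.

Gain is only a lower bound on the intensity, and infinite gain is the usual case. Suppose that $\alpha_t=\psi(\hat R_t)$ for a fixed continuous $\psi$ with values in $[0,1)$. If one step asymptotically improves on every nonrandom suboptimal target, then $\psi>0$ on $(0,\infty)$. The $\hat R_t$ are uniformly bounded with probability tending to one (Lemma 5.1), so the gain is infinite. For the same reason, the positive parts of (1.1) and of the Frahm–Memmel intensity have infinite gain.

Two windows at distance $x$ share the fraction $u(x)=(1-x)^+$ of their data. Define
$$
k(x)=\frac{cu(x)}{1-cu(x)},\qquad \kappa=\int_0^1k(x)\,dx=-\frac{\log(1-c)}c-1,\qquad d=c+\frac1\gamma .
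$$
The ratio $\kappa/c=\sum_{j\ge0}c^j/(j+2)$ increases from $1/2$ to $\infty$. It equals one at $c^*\approx0.6838$. The results depend on the sign of $\kappa-d$.

### 2.1 Lower bound. Case $\kappa>d$

For $\lambda>0$ let
$$
\ell(\lambda)=\lambda\int_0^1e^{-\lambda x}k(x)\,dx,
$$
$$
\rho(\lambda)=\frac c2\int_0^\infty e^{-\lambda x}\,\frac{1-e^{-2\lambda}+(1-c)(1-e^{-2\lambda u(x)})}{1-cu(x)}\,dx-c .
$$
These are the long-run true and estimated losses under the constant intensity $\lambda/n$. The function $\ell$ is positive, continuous and increasing.

**Proposition 2.1.** *Let $\gamma\in(0,\infty]$. If $\kappa\le d$, then $\rho(\lambda)<\lambda/\gamma$ for all $\lambda>0$. If $\kappa>d$, then $\rho(\lambda)-\lambda/\gamma$ has a unique positive zero $\lambda_\gamma$, and it is positive before this zero and negative after it. For $c>c^*$ we have $\lambda_\gamma\uparrow\lambda_\infty$ as $\gamma\to\infty$.*

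Our main result is the following.

**Theorem 2.1.** *Assume (A1)–(A3). Let $\gamma\in(0,\infty]$ and $\kappa>d$. For every $\varepsilon>0$ there is $\tau_0=\tau_0(c,\gamma,R_b,\varepsilon)$ such that every rule with gain $\gamma$ satisfies, for each fixed $T>\tau_0$,*
$$
P\Big(\min_{\tau_0n\le t\le Tn}R_t\ge\ell(\lambda_\gamma)-\varepsilon\Big)\to1 .
$$

The bound holds on all these days simultaneously. The floor $\ell(\lambda_\gamma)$ does not depend on $\Sigma_n$, on the law of the returns, or on $R_b$. If $R_b<\ell(\lambda_\gamma)$, every rule with gain $\gamma$ therefore ends up worse than its starting point.

### 2.2 Lower bound. Case $\kappa<d$

On the other side of the threshold, the gain restricts the speed of learning.

**Theorem 2.2.** *Assume (A1)–(A3).*

*(a) Every rule satisfies, for each fixed $\tau\ge0$,*
$$
R_{\lfloor\tau n\rfloor}\ge\Big(\frac1{R_b}+\frac{\tau+1}{2\kappa}\Big)^{-1}-o_P(1).
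$$

*(b) Let $\gamma\in(0,\infty]$ and $\kappa<d\le2\kappa$. For every $\varepsilon>0$ there is $\tau_0=\tau_0(c,\gamma,R_b,\varepsilon)$ such that every rule with gain $\gamma$ satisfies, for each fixed $\tau\ge\tau_0$,*
$$
P\Big(\tau R_{\lfloor\tau n\rfloor}\ge\frac{d^2}{2(d-\kappa)}-\varepsilon\Big)\to1 .
$$

Part (a) is a simple benchmark that needs no condition on the gain. The constant in (b) equals $2\kappa$ at $d=2\kappa$ and diverges as $d\downarrow\kappa$. Since $c<2\kappa$, part (b) covers infinite gain for all $c<c^*$.

### 2.3 Attainment of the bounds. Bona fide estimators

We consider three choices of intensities:

- (i) $\alpha_t=\min\{\gamma\hat R_t^+/n,\,1/2\}$, with $\gamma<\infty$;
- (ii) $\alpha_t=\hat\alpha_t^+$, with $\gamma=\infty$;
- (iii) $\alpha_t=\hat\alpha_t$, for which we also put $\gamma=\infty$.

The first two are rules with gain $\gamma$. The third is the unmodified BPS estimator, whose intensity can be negative.

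**Theorem 2.3.** *Assume (A1)–(A3). For each of (i)–(iii) there is a nonrandom function $L>0$, determined by $c$, $\gamma$ and $R_b$, such that $R_{\lfloor\tau n\rfloor}\to L(\tau)$ in probability for every $\tau>0$. As $\tau\to\infty$:*

*(a) if $\kappa>d$, then $L(\tau)\to\ell(\lambda_\gamma)$;*

*(b) if $\kappa\le d$, then $L(\tau)\to0$;*

*(c) if $\kappa<d$, then $\tau L(\tau)\to d^2/\{2(d-\kappa)\}$.*

*For (ii) and (iii), moreover, $\hat R_{\lfloor\tau n\rfloor}\to0$ in probability for every $\tau>1$.*

Thus the constants in Theorems 2.1 and 2.2(b) are sharp. Theorems 2.1 and 2.3 also give the following.

**Corollary 2.1.** *Under (A1)–(A3), a rule with gain $\gamma$ that learns exists if and only if*
$$
-\log(1-c)\le c+c^2+c/\gamma .
$$
*The recursive BPS estimator learns if and only if $c\le c^*$. For $c<c^*$ its limiting loss satisfies*
$$
L(\tau)\sim\frac{c^3}{2\{c+c^2+\log(1-c)\}}\cdot\frac1\tau .
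$$

By the last assertion of Theorem 2.3, an investor who monitors $\hat R_t$ will not notice the failure: the estimated loss vanishes while the true loss stays positive. In particular, independence of the target from the latest return is not enough for the consistency of $\hat R$. The results of BPS for nonrandom targets are unaffected.

### 2.4 Choice of the gain

The constant in Theorem 2.3(c) is smallest at $d=2\kappa$.

**Corollary 2.2.** *Under (A1)–(A3), rule (i) with $\gamma=1/(2\kappa-c)$ satisfies $\tau L(\tau)\to2\kappa$ for every $c\in(0,1)$. By Theorem 2.2(a), no rule has a smaller constant.*

This rule also has every smaller gain, which settles the remaining range $d>2\kappa$. It uses the same inputs as (1.1) and needs neither the date nor $R_b$. For comparison, optimal shrinkage on disjoint windows has the larger constant $c/(1-c)$ (Bodnar, Parolya and Thorsén (2023), Theorem 2.1). As $c\to1$, the constant $2\kappa$ grows only logarithmically.

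## 3 Numerical illustration

The table contains rounded values of the formulas above, not simulation results. We take $R_b=0.30$, which is approximately the loss of the equally weighted portfolio in the bounded-spectrum design of BPS.

| $c$ | Traditional | BPS, one step | BPS, recursive, large $\tau$ | Corollary 2.2, large $\tau$ |
|---|---|---|---|---|
| 0.1 | 0.11 | 0.08 | $0.108/\tau$ | $0.107/\tau$ |
| 0.5 | 1 | 0.23 | $1.10/\tau$ | $0.77/\tau$ |
| 0.8 | 4 | 0.28 | 0.43 | $2.02/\tau$ |
| 0.9 | 9 | 0.29 | 1.57 | $3.12/\tau$ |

For small $c$, the updating suggested by BPS is almost optimal. At $c=0.9$, where $\lambda_\infty\approx1.28$, it multiplies the loss of the initial target by about five. No rule with infinite gain does better in the long run.

## 4 Summary

Daily shrinkage toward the previous weights has an exact trade-off between the response to the estimated loss and the long-run true loss. Above $c^*$, every rule with infinite gain stays away from the GMV portfolio, and the BPS rule attains the lowest possible floor. An intensity of order $\hat R_t/n$, with a suitable constant, restores learning.

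The lower bounds concern the recursion (2.1) with intensities in $[0,1)$. They do not apply to estimators that refit on the pooled history. We have not treated $c\ge1$, the limit $t\to\infty$ at fixed $n$, or the rate of learning when $\kappa=d$.

## 5 Appendix

Below, $C$ denotes a constant that may change from line to line. Represent a portfolio $w$ by $v=\Sigma_n^{1/2}w/\sigma_{GMV}$, and put $q=\sigma_{GMV}\Sigma_n^{-1/2}\mathbf 1$. Then $\|q\|=1$, $q'v=1$ and $\|v\|^2=1+R(w)$. For a set $W$ of days let
$$
U_W=\frac1n\sum_{i\in W}z_iz_i',\qquad V_W=\frac1n\sum_{i\in W}(z_i-\bar z_W)(z_i-\bar z_W)' .
$$
Both matrices increase with $W$. The minimum of $v'V_Wv$ subject to $q'v=1$ is $s_W=1/q'V_W^{-1}q$, attained at $\hat v_W=s_WV_W^{-1}q$. A subscript $t$ stands for $W_t$. The vectors $\hat v_{-\infty}$ and $v_t$ represent $b$ and $b_t$.

We use two published results, valid under (A2) when $|W|/n\to\theta>c$.

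- The extreme eigenvalues of $U_W$ tend to $(\sqrt\theta\pm\sqrt c)^2$ (Bai and Yin (1993)).
- The normalized Hotelling statistic $\theta\bar z_W'V_W^{-1}\bar z_W$ tends to $c/(\theta-c)$ in probability (Pan and Zhou (2011)).

The second gives $U_W\preceq CV_W$. Hence, with probability tending to one, both spectra lie in a fixed compact subset of $(0,\infty)$ and $\|\bar z_W\|\le C$. Quantities involving singular matrices may be defined arbitrarily.

For $x,y\in[0,\infty]$, put $K(x,y)=1+k(|x-y|)$ if both are finite, $K=1$ if exactly one is infinite, and $K(\infty,\infty)=1+R_b$. Define
$$
G(x,y)=K(x,y)\{1-cu(x)-cu(y)+c^2u(x\vee y)\},
$$
$$
B(x,y)=\tfrac12K(x,y)\{1_{x\wedge y<1}+(1-c)1_{x\vee y<1}\}.
$$

**Lemma 5.1.** *Fix $T$. Uniformly in $0\le t\le Tn$ and $j,l\in\{-\infty,0,\dots,t\}$, with $x=(t-j)/n$ and $y=(t-l)/n$,*
$$
\hat v_j'\hat v_l=K(x,y)+o_P(1),\qquad \hat v_j'V_t\hat v_l=G(x,y)+o_P(1).
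$$
*For any given interval $J$ of $\delta n$ days, $\max_{j\le Tn}n^{-1}\sum_{i\in J}(z_i'\hat v_j)^2\le C\delta+o_P(1)$, where $C$ does not depend on $\delta$.*

**Proof of Lemma 5.1.** Let $W$ be an interval with $|W|/n\to\theta>c$, and put $g=U_W^{-1}q$. Superscripts denote deleted days. Every set $W\setminus\{i\}$ contains one of a bounded number of fixed sets whose relative size exceeds $c$. So $g$ and all $g^{(i)}$ lie in a fixed ball with probability tending to one.

For $i\in W$, the Sherman–Morrison formula gives
$$
z_i'g=(1-h_i)z_i'g^{(i)},\qquad g^{(i)}-g=\frac{z_i'g}n(U_W^{(i)})^{-1}z_i,\qquad \frac{h_i}{1-h_i}=\frac1nz_i'(U_W^{(i)})^{-1}z_i .
$$
The last quadratic form has conditional variance $O_P(1/n)$. By the Marčenko–Pastur law, its conditional mean tends to $c/(\theta-c)$. Thus $h_i\to c/\theta$ and $\|g-g^{(i)}\|\to0$ in probability. Likewise $\|g^{(i)}-g^{(ij)}\|\to0$.

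Let $\tilde g$ belong to a second interval $\tilde W$, or be a bounded nonrandom vector, in which case $\tilde W=\emptyset$. In the following moment calculation, project all these vectors onto the fixed ball. Put
$$
D_i=(z_i'g^{(i)})(z_i'\tilde g^{(i)})-g^{(i)\prime}\tilde g^{(i)} .
$$
By (A2), $ED_i^2\le C$. Exchangeability and bounded convergence give $E(D_i-D_i^{(j)})^2\to0$ uniformly in $i\ne j$. Conditioning on the other days gives $ED_i^{(j)}D_j^{(i)}=0$. Hence $n^{-1}\sum_{i\in J}D_i\to0$ in mean square for any interval $J$ of length $O(n)$. The same argument applies to $z_i'g^{(i)}$. Since $0\le h_i\le1$, the Cauchy–Schwarz inequality lets us replace $h_i$ by its limit. We obtain
$$
\frac1n\sum_{i\in J}(z_i'g)(z_i'\tilde g)=\frac{g'\tilde g}n\sum_{i\in J}\Big(1-\frac c\theta1_W(i)\Big)\Big(1-\frac c{\tilde\theta}1_{\tilde W}(i)\Big)+o_P(1) \tag{5.1}
$$
and $n^{-1}\sum_{i\in J}z_i'g=o_P(1)$.

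The latter gives $\|V_Wg-q\|=o_P(1)$, so centering is negligible. Taking $\tilde g=q$ and $J=W$ in (5.1) shows that $s_W\to\theta-c$. For given $j,l,t$, equation (5.1) now yields
$$
\hat v_j'V_t\hat v_l=\hat v_j'\hat v_l\{1-cu(x)-cu(y)+c^2u(x\vee y)\}+o_P(1).
$$
When $t=j\vee l\ge0$, the left side equals $s_t\to1-c$. This identifies the limit of $\hat v_j'\hat v_l$. The case $j=l=-\infty$ is (A3). All three assertions therefore hold pointwise.

For uniformity, split the days into blocks of length $\eta n$. Let $W^-$ and $W^+$ be the intersection and the union of the windows of one block. For every $j$ in that block,
$$
(\hat v_j-\hat v_{W^-})'V_{W^-}(\hat v_j-\hat v_{W^-})=\hat v_j'V_{W^-}\hat v_j-s_{W^-}\le s_{W^+}-s_{W^-}\to2\eta .
$$
So $\hat v_j$ varies by at most $C\sqrt\eta$ within a block, and it suffices to keep one vector per block. For these finitely many vectors, (5.1) gives $\hat v'(V_{W^+}-V_{W^-})\hat v\le C\eta+o_P(1)$. By Cauchy–Schwarz, this controls the variation in $t$. Now let $\eta\to0$. ∎

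**The age distribution.** Put $M(\tau)=\prod_{0\le t\le\tau n}(1-\alpha_t)^{-1}$, with $M=1$ on $(-\infty,0)$, and give $dM$ a unit atom at $-\infty$. By (2.1),
$$
M(t/n)\,v_t=\int_{[-\infty,t/n]}\hat v_{ns}\,dM(s).
$$
Let $\pi_\tau$ be the law of the age $\tau-s$ under $dM(s)/M(\tau)$ on $[-\infty,\tau]$. Define
$$
L(\tau)=\iint K\,d\pi_\tau d\pi_\tau-1,\qquad r(\tau)=\iint G\,d\pi_\tau d\pi_\tau-1,\qquad \Phi(\tau)=\iint B\,d\pi_\tau d\pi_\tau .
$$
We use the same definitions for any positive right-continuous $M$ of locally bounded variation. Lemma 5.1 gives, uniformly in $t\le Tn$ and over all rules,
$$
R_t=L(t/n)+o_P(1),\qquad \hat R_t=r(t/n-)+o_P(1). \tag{5.2}
$$
This also holds for signed weights whose total variation stays bounded.

We have $G(0,y)=1-c$ and $(\partial_x+\partial_y)G=2cB$. Hence, except at $(\infty,\infty)$,
$$
G(x,y)=1-c+2c\int_0^{x\wedge y}B(x-z,y-z)\,dz. \tag{5.3}
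$$
Integration against $dM\,dM$ gives
$$
M(\tau)^2\{r(\tau)+c\}=F[M](\tau):=R_b+c+2c\int_0^\tau M(s)^2\Phi(s)\,ds. \tag{5.4}
$$
For nondecreasing $M$, the definition of $G$ also gives
$$
L(\tau)-r(\tau)=2c\int u\,d\pi_\tau+O\big(\pi_\tau[0,1)\,\pi_\tau[0,2)\big). \tag{5.5}
$$

For a rule, $r$ is bounded and changes by $O(1/n)$ between consecutive updates. Also $-\log(1-\alpha)\ge\alpha$. By (5.2), a rule with finite gain $\gamma$ therefore satisfies, for any $\eta>0$ and with probability tending to one,
$$
\log\frac{M(\tau)}{M(\sigma)}\ge\gamma\int_\sigma^\tau r(s)\,ds-\eta\qquad\text{for all }0\le\sigma\le\tau\le T. \tag{5.6}
$$
Theorems 2.1 and 2.2(b) will follow deterministically from (5.6).

**Proof of Proposition 2.1.** Let $X,Y$ be independent exponential variables with rate $\lambda$. Then $X\wedge Y$ and $|X-Y|$ are independent and exponential, with rates $2\lambda$ and $\lambda$. Put $\varphi(\lambda)=EB(X,Y)$. By (5.3),
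$$
EK(X,Y)-1=\ell(\lambda),\qquad EG(X,Y)-1=\frac{c\varphi(\lambda)}\lambda-c=\rho(\lambda). \tag{5.7}
$$
Applying (5.5) to the exponential law shows that $\rho(\lambda)/\lambda\to\kappa-c$ as $\lambda\to0$. Since $B$ is bounded, $\rho(\lambda)\to-c$ as $\lambda\to\infty$.

Integrating along the lines $x+y=z$ gives $\rho(\lambda)/\lambda=c\int_0^\infty e^{-\lambda z}\{Q(z)-1\}\,dz$, where
$$
2Q(z)=\int_0^z\{1+k(x)\}\{1_{x>z-2}+(1-c)1_{x<2-z}\}\,dx .
$$
The function $Q$ starts at zero and increases on $[0,1]$. On $(1,2)$ we have $2Q'=1-(1-c)\{1+k(2-z)\}>0$. On $(2,3)$ we have $2Q'=-k(z-2)<0$, and $Q=1$ on $[3,\infty)$.

So $Q-1$ changes sign exactly once, from negative to positive, at some $z_0$. Differentiation shows that $e^{\lambda z_0}\rho(\lambda)/\lambda$ is strictly decreasing. Therefore $\rho(\lambda)/\lambda$ decreases strictly while it is nonnegative, and stays negative afterwards. All assertions follow. ∎

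The next lemma compares an arbitrary age distribution with an exponential one through a single statistic. Put
$$
e_\lambda(x)=2e^{-\lambda x}-1,\qquad \nu_\lambda(\tau)=\int e_\lambda\,d\pi_\tau .
$$

**Lemma 5.2.** *Let $M$ be nondecreasing and $\tau\ge2$. If $\nu_\lambda\ge0$ on $[\tau-2,\tau]$, then*
$$
L(\tau)\ge\ell(\lambda),\qquad r(\tau)\ge\rho(\lambda)-2\{c+\rho(\lambda)\}\nu_\lambda(\tau).
$$

**Proof of Lemma 5.2.** Keep $X,Y$ as above, and set
$$
\Gamma_K(x)=EK(x,Y)-1-\ell(\lambda),\qquad \Gamma_G(x)=EG(x,Y)-1-\rho(\lambda).
$$
The kernels $K$ and $G$ are positive semidefinite, being limits of Gram matrices. Applying them to the difference between $\pi_\tau$ and the law of $Y$ gives
$$
L(\tau)\ge\ell(\lambda)+2\int\Gamma_K\,d\pi_\tau,\qquad r(\tau)\ge\rho(\lambda)+2\int\Gamma_G\,d\pi_\tau . \tag{5.8}
$$

Let $H(x)=EB(x,Y)$ and $\mathcal Df(x)=f(x)-Ef(x+X)$. With $*$ denoting convolution on $[0,\infty)$, we claim that
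$$
\Gamma_K=\lambda\,(\mathcal Dk)*e_\lambda,\qquad \Gamma_G=-\{c+\rho(\lambda)\}e_\lambda+2c\,(\mathcal DH)*e_\lambda . \tag{5.9}
$$
To verify this, take Laplace transforms, denoted by a hat. We have
$$
\hat e_\lambda(\zeta)=\frac{\zeta-\lambda}{\zeta(\zeta+\lambda)},\qquad \widehat{\mathcal Df}(\zeta)=\frac{\zeta\hat f(\zeta)-\lambda\hat f(\lambda)}{\zeta-\lambda}.
$$
By (5.3), $EG(x,Y)=1-c+2c\int_0^xe^{-\lambda z}H(x-z)\,dz$. Together with a direct integration for $K$, this gives
$$
\hat\Gamma_K(\zeta)=\lambda\frac{\hat k(\zeta)+\hat k(\lambda)}{\zeta+\lambda}-\frac{\lambda\hat k(\lambda)}\zeta,\qquad \hat\Gamma_G(\zeta)=\frac{2c\hat H(\zeta)}{\zeta+\lambda}-\frac{c+\rho(\lambda)}\zeta .
$$
Since $c\hat H(\lambda)=c+\rho(\lambda)$ by (5.7), the transforms of the two sides of (5.9) agree. The identities extend to $x=\infty$ by taking limits.

Next we show that $\mathcal Dk$ and $\mathcal DH$ are nonnegative and vanish beyond 2. For $k$ this is clear. The function $H$ is constant on $[2,\infty)$. The kernel $B$ is a nonincreasing function of the smaller age and of the gap between the ages. On $\{Y<x\}$ we thus have $B(x+X,Y)\le B(x,Y)$. Given $Y\ge x$, the variable $Y-x$ is again exponential, and
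$$
EB(x+X,x+Y)\le EB(x,x+|X-Y|)=EB(x,x+Y).
$$
Hence $\mathcal DH\ge0$.

Finally, for $f=\mathcal Dk$ or $f=\mathcal DH$, Fubini's theorem gives
$$
\int(f*e_\lambda)\,d\pi_\tau=\int_0^2f(x)\frac{M(\tau-x)}{M(\tau)}\nu_\lambda(\tau-x)\,dx\ge0 .
$$
Insert this and (5.9) into (5.8). ∎

**Proof of Theorem 2.1.** By Proposition 2.1 we may assume $\gamma<\infty$. Choose $\lambda_1<\lambda_\gamma$ with $\ell(\lambda_1)>\ell(\lambda_\gamma)-\varepsilon/2$. We work on the event (5.6), with $\eta\le1$ fixed below. The plan is to show that $\nu_\lambda\ge0$ for a small $\lambda$, and then to raise $\lambda$ to $\lambda_1$.

*Start.* Suppose that $M(\tau_1)\le4$. Then $L\ge R_b/16$ on $[0,\tau_1]$, and
$$
\int_0^{\tau_1}\pi_s[0,1)\,ds\le\int_0^{\tau_1}\{M(s)-M(s-1)\}\,ds\le3 .
$$
By (5.5) and (5.6), $\log4\ge\gamma(R_b\tau_1/16-C)-1$. We can therefore fix $\tau_1=\tau_1(c,\gamma,R_b)$ so large that $M(\tau_1)>4$.

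Choose $\lambda_0\in(0,\lambda_1)$ with $e^{-\lambda_0(\tau_1+2)}\ge5/6$. On $[\tau_1,\tau_1+2]$ the finite ages have mass at least $3/4$, so $\nu_{\lambda_0}\ge1/4$ there.

*Propagation.* By Proposition 2.1 and compactness, there is $\delta\in(0,1/4)$ such that
$$
\gamma\big[\rho(\lambda)-2\{c+\rho(\lambda)\}\delta\big]-\lambda\frac{1+\delta}{1-\delta}\ge\delta\qquad\text{for }\lambda_0\le\lambda\le\lambda_1. \tag{5.10}
$$
Take $\eta=\delta/4$ and put $N_\lambda=-\log(1-\nu_\lambda)$. Then $N_\lambda\ge\nu_\lambda$, and the two have the same sign. The function
$$
Z(\tau)=M(\tau)\{1-\nu_\lambda(\tau)\}=2\int_{[-\infty,\tau]}(1-e^{-\lambda(\tau-s)})\,dM(s)
$$
is positive and absolutely continuous, with $(\log Z)'=\lambda(1+\nu_\lambda)/(1-\nu_\lambda)$. Thus $N_\lambda=\log M-\log Z$ is right-continuous and jumps only upward.

Suppose that $\lambda\in[\lambda_0,\lambda_1]$ and $N_\lambda\ge\delta/2$ on $[\sigma-2,\sigma]$. Let $\tau\in[\sigma,T]$ be such that $N_\lambda\ge0$ on $[\sigma,\tau]$. Consider a subinterval $(s,s')$ of $[\sigma,\tau]$ on which $N_\lambda\le\delta$. Lemma 5.2, (5.6) and (5.10) give
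$$
N_\lambda(s')-N_\lambda(s)\ge\delta(s'-s)-\delta/4 .
$$
Apply this from the last time at which $N_\lambda\ge\delta$, or from $\sigma$ if there is no such time. We obtain
$$
N_\lambda(\tau)\ge\min\{\delta,\ \delta/2+\delta(\tau-\sigma)\}-\delta/4 .
$$
Having no downward jumps, $N_\lambda$ can never reach zero. The bound therefore holds on all of $[\sigma,T]$, and $N_\lambda\ge3\delta/4$ on $[\sigma+1,T]$.

*Raising the rate.* For $\lambda'\ge\lambda$, concavity gives $1-e^{-\lambda'x}\le(\lambda'/\lambda)(1-e^{-\lambda x})$. Hence $N_{\lambda'}\ge N_\lambda-\log(\lambda'/\lambda)$. For $\lambda'=\min\{\lambda e^{\delta/4},\lambda_1\}$ we get $N_{\lambda'}\ge\delta/2$ on $[\sigma+1,T]$. The propagation step now applies with $(\lambda',\sigma+3)$ in place of $(\lambda,\sigma)$.

Starting from $(\lambda_0,\tau_1+2)$, we reach $\lambda_1$ in a number of steps that depends neither on $T$ nor on the rule. Lemma 5.2 then gives $L\ge\ell(\lambda_1)$ on $[\tau_0,T]$ for a suitable $\tau_0$, and (5.2) finishes the proof. ∎

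**Proof of Theorem 2.2.** The function $k$ is convex and vanishes beyond 1. As in Pólya's criterion, write $k(x)=\int_{(0,1]}(h-x)^+\,k''(dh)$, so that $\int h^2\,k''(dh)=2\kappa$. If a positive measure $\pi$ has mass $m$ and lives on an interval of length $\Delta$, Cauchy–Schwarz gives
$$
\iint(h-|x-y|)^+\,d\pi\,d\pi=\int\pi(z,z+h]^2\,dz\ge\frac{h^2m^2}{\Delta+1}.
$$
Hence $\iint k(|x-y|)\,d\pi\,d\pi\ge2\kappa m^2/(\Delta+1)$. With $m$ the mass of the finite ages, $L(\tau)\ge(1-m)^2R_b+2\kappa m^2/(\tau+1)$. Minimizing over $m$ proves (a).

For (b), continuity of the constant in $d$ lets us assume $\gamma<\infty$. Fix $\Delta>3$. For $\Delta\le\tau\le T$ put $\sigma=\tau-\Delta$, $L_0=L(\sigma)$ and $m=1-M(\sigma)/M(\tau)$. Since $K\ge1$,
$$
L(\tau)\ge(1-m)^2L_0+\frac{2\kappa m^2}{\Delta+1}\ge L_0-(\Delta+1)L_0^2(2x-2\kappa x^2),\qquad x=\frac m{(\Delta+1)L_0}. \tag{5.11}
$$
Let $\delta>0$ be small. If $L_0>\delta$, the first inequality bounds $1/L(\tau)$ by a constant. If $x\ge1/\kappa$, the second gives $L(\tau)\ge L_0$.

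In the remaining case, $L_0\le\delta$ and $m=O(L_0)$. For $s\in[\sigma+2,\tau]$ we have $L(s)\ge(1-m)^2L_0$ and $\pi_s[0,2)\le m$. Moreover,
$$
\int_{\sigma+2}^\tau\int u\,d\pi_s\,ds\le\frac m{2(1-m)} .
$$
Now (5.5) and (5.6) yield $d\cdot m\ge(\Delta-2)L_0-O(L_0^2)-\eta/\gamma$. Take $\delta$ small, independently of $T$. By (a), we can then take $\eta$ so small, depending on $T$, that the right side is at least $(\Delta-3)L_0$. Consequently
$$
2x-2\kappa x^2\le\omega_\Delta:=\max\Big\{2z-2\kappa z^2:\ z\ge\frac{\Delta-3}{(\Delta+1)d}\Big\},
$$
and $\omega_\Delta>0$ because $d>\kappa$.

For small $\delta$, the three cases together give
$$
1/L(\tau)\le\max\{C,\ 1/L(\tau-\Delta)+(\Delta+2)\omega_\Delta\}.
$$
Iterating, and using (a) on $[0,\Delta]$, we get $1/L(\tau)\le C+\tau(1+2/\Delta)\omega_\Delta$ for $\tau\le T$, with $C$ independent of $T$. Since $d\le2\kappa$, we have $\omega_\Delta\to2(d-\kappa)/d^2$ as $\Delta\to\infty$. With (5.2), this proves (b). ∎

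**Proof of Theorem 2.3.** Write $M_n$ and $r_n$ for the functions generated by the recursion. Fix $T$. By passing to subsequences, we may assume that the countably many $o_P(1)$ terms used below tend to zero almost surely, and argue pathwise.

*Step 1. The limit equations.* We will show that the limits of $M_n$ for (i), (ii) and (iii) solve, respectively,
$$
\log M(\tau)=\gamma\int_0^\tau\Big(\frac{F[M]}{M^2}-c\Big)^+ds,\qquad cM^2=\max\{cM_0^2,F[M]\},\qquad cM^2=F[M]. \tag{5.12}
$$
The constant $M_0$ is defined in Step 2.

The variation of $B(\cdot,y)$ is bounded uniformly in $y$. Integration by parts therefore gives
$$
|F[M]-F[\tilde M]|(\tau)\le C\int_0^\tau\sup_{[0,s]}|M-\tilde M|\,ds,
$$
where $C$ depends on the total variations of $M$ and $\tilde M$. By Gronwall's inequality, each equation has at most one solution of bounded variation with positive infimum.

For nondecreasing $M$ we have $0\le F[M]'\le CM^2$. Picard iteration for the third equation thus preserves monotonicity and an exponential bound, and converges to a nondecreasing solution.

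Finally, $F[M](\tau)$ is the integral of $G(\tau-s,\tau-s')-1+c$ against $dM\,dM$. This kernel is continuous and vanishes when $s\vee s'=\tau$. So $F[M](\tau)$ is continuous under weak convergence with bounded total variation. By Helly's theorem, it suffices to bound the variation of $M_n$, keep $M_n$ away from zero, and verify (5.12) up to $o(1)$ for $\tau>0$. The solutions are continuous on $(0,T]$, so (5.2) then gives the convergence of the losses.

*Step 2. Choices (i) and (ii).* For (i), the intensities are $O(1/n)$, and the claim follows from (5.2) and (5.4).

Let $\psi(x)=(1-c)x/\{c+(1-c)x\}$ for (iii), and let $\psi$ be its positive part for (ii). As long as the weights have bounded variation, (5.2) and (5.4) give, uniformly in $t$,
$$
\hat R_{t+1}=f(\hat R_t)+o(1),\qquad f(x)=\{1-\psi(x)\}^2(x+c)-c,\qquad \hat R_0\to R_b. \tag{5.13}
$$

For (ii), $f(x)=x$ on $(-c,0]$ and $-c<f(x)<x$ for $x>0$. The orbit of $R_b$ therefore converges to some $x_\infty\in(-c,0]$. Put $M_0^2=(R_b+c)/(x_\infty+c)$. If $j_n\to\infty$ slowly enough, then $\hat R_{j_n}\to x_\infty$, and $M_n(j_n/n)\to M_0$ by (5.4).

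Since $\max_{x\le\delta}f(x)<\delta$ for every $\delta>0$, we have $\hat R_t\le o(1)$ and $\alpha_t=o(1)$ uniformly for $t\ge j_n$. After $j_n$, equation (5.4) thus gives $cM_n^2\ge(1+o(1))F[M_n]$, with asymptotic equality whenever $M_n$ increases. As $F[M_n]$ is nondecreasing,
$$
cM_n^2=(1+o(1))\max\{cM_0^2,F[M_n]\}.
$$
Gronwall's inequality bounds $M_n$, as required.

*Step 3. Choice (iii).* In the variable $\xi=\sqrt{c/(x+c)}$, the map $f$ becomes $\xi\mapsto c\xi+(1-c)/\xi$. It strictly reduces $|\log\xi|$ for $\xi\ne1$, and $f'(0)=2c-1$. So the orbit of $R_b$ tends to zero geometrically. For slowly growing $j_n$, the variation of $M_n$ up to day $j_n$ is bounded and $\hat R_{j_n}\to0$. We bound the later variation block by block.

We have $V_{t+1}-V_t=E_t^{\rm in}-E_t^{\rm out}$, where
$$
E_t^{\rm in}=\frac{(z_{t+1}-\bar z_t)(z_{t+1}-\bar z_t)'}{n+1},\qquad E_t^{\rm out}=\frac{(z_{t-n+1}-\bar z_{t+1})(z_{t-n+1}-\bar z_{t+1})'}{n+1}.
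$$
Put $E_t=E_t^{\rm in}+E_t^{\rm out}$. For sums over a block of at most $\delta n$ days, with $\delta\le1$,
$$
\Big\|\sum E_t\Big\|\le C,\qquad \sum v'E_tv\le C\delta+o(1),\qquad \sum|s_{t+1}-s_t|\le C\delta+o(1). \tag{5.14}
$$
Here $v$ is any vector within $o(1)$ of the convex hull of the $\hat v_j$. The first bound follows from the eigenvalue bounds, and the second from Lemma 5.1. For the third, minimality gives
$$
|s_{t+1}-s_t|\le\hat v_t'E_t^{\rm in}\hat v_t+\hat v_{t+1}'E_t^{\rm out}\hat v_{t+1}.
$$
The variables $\{(z_{t+1}'\hat v_t)^2-\|\hat v_t\|^2\}1_{\|\hat v_t\|\le C}$ are martingale differences with bounded variance. This handles the first term, and time reversal handles the second.

Suppose that at the first day $t_0$ of a block, the variation so far is bounded, $\hat R_{t_0}=o(1)$, and $v_{t_0}$ is within $o(1)$ of that convex hull. This holds for $t_0=j_n$. Put $\Lambda_t=\sum_{j=t_0}^t|\hat R_j|$. While $\Lambda_t$ is small, $\sum_{t_0<j\le t}\|v_j-v_{j-1}\|\le C\Lambda_t$. Minkowski's inequality and (5.14) then give
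$$
\sum_{j=t_0}^tv_j'E_jv_j\le C\delta+C\Lambda_t^2+o(1).
$$

We have $\hat R_j+c_n=(1-c_n)(v_{j-1}-\hat v_j)'V_j(v_{j-1}-\hat v_j)/s_j$. Updating the portfolio on an unchanged window therefore applies $f$ exactly, with $c_n$ in place of $c$. Moving the window afterwards gives, for a fixed $\chi\in(|2c-1|,1)$,
$$
|\hat R_{j+1}|\le\chi|\hat R_j|+C\big(v_j'E_jv_j+|s_{j+1}-s_j|\big).
$$
Summing, we get $\Lambda_{t+1}\le\chi\Lambda_t+C\delta+C\Lambda_t^2+o(1)$. For a small $\delta$ that does not depend on the block, induction gives $\Lambda_t\le3C\delta/(1-\chi)$ throughout the block.

Thus $\sum|\alpha_t|$ remains bounded. Equation (5.13) now gives $\hat R_t=o(1)$ on the block. By Step 1, $M_n$ converges there to the nondecreasing solution $M$. At the end $\tau$ of the block, Lemma 5.1 shows that
$$
\Big\|\int\hat v_{\lfloor ns\rfloor}\,d(M_n-M)(s)\Big\|^2=\iint K(\tau-s,\tau-s')\,d(M_n-M)(s)\,d(M_n-M)(s')+o(1)\to0 .
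$$
So the holding portfolio is again within $o(1)$ of the convex hull, and the next block can start. Finitely many blocks cover $[0,T]$.

*Step 4. The long-run limit.* From now on $M$ is the nondecreasing limit, and $a=M'/M$. We claim that on $(1,\infty)$ the function $a$ is positive and continuous, and that
$$
r=\frac a\gamma,\qquad \frac{a'}{2c\gamma}=\Phi-\beta(a),\qquad\text{where }\beta(a)=a+\frac{a^2}{c\gamma}. \tag{5.15}
$$
Terms divided by $\gamma=\infty$ are omitted.

For (i), differentiating (5.4) gives $r'=2c(\Phi-a)-2ar$, with $a=\gamma r^+$. Hence $r'\ge-Cr$ while $r$ is positive, so $r$ stays positive and (5.15) follows.

For (ii) and (iii), we have $r\le0$. If $M$ were constant on $[0,1]$, then $r(1)=L(1)>0$, which is impossible. So $cM^2=F[M]$ from time 1 on, which means that $r=0$ and $a=\Phi$. This also proves the last assertion of the theorem. The function $\Phi$ is continuous on $(1,\infty)$ because $\pi_\tau$ has no atom at 1 there. Positivity propagates from $\pi_1[0,1)>0$, since $a(\tau)=\Phi(\tau)\ge\pi_\tau[0,1)/2$.

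For $\tau>3$, the law $\pi_\tau$ has hazard rate $a(\tau-x)$ at ages $x\le2$, and $\Phi(\tau)$ depends only on these rates. We have the comparison
$$
a\le\lambda\text{ on }[\tau-2,\tau]\quad\Longrightarrow\quad\Phi(\tau)\le\varphi(\lambda), \tag{5.16}
$$
and the same with both inequalities reversed. To see this, extend the hazard by $\lambda$ beyond age 2, and generate two ages by inverting the cumulative hazard. A hazard below $\lambda$ increases both the smaller age and the gap, and so decreases $B$.

Since $\Phi$ is bounded, so is $a$. Let $\bar a$ and $\underline a$ be its upper and lower limits. By (5.15) and (5.16), $\beta(\bar a)\le\varphi(\bar a)$ if $\bar a>0$, and $\beta(\underline a)\ge\varphi(\underline a)$ if $\underline a>0$. By (5.7),
$$
\varphi(\lambda)-\beta(\lambda)=\frac\lambda c\Big\{\rho(\lambda)-\frac\lambda\gamma\Big\}.
$$
If $\kappa\le d$, Proposition 2.1 forces $\bar a=0$. Then $L\to0$ by (5.5), which proves (b).

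If $\kappa>d$, we get $\bar a\le\lambda_\gamma$. Choose $0<\lambda<\min\{\lambda_\gamma,\min_{[2,4]}a\}$. At a first time after 4 with $a=\lambda$, we would have $\Phi\ge\varphi(\lambda)>\beta(\lambda)$, contradicting (5.15). Thus $\underline a>0$, and so $\underline a\ge\lambda_\gamma$. Hence $a\to\lambda_\gamma$, and $\pi_\tau$ tends in total variation to the exponential law with that rate. This proves (a).

*Step 5. The rate.* Let $\kappa<d$, so that $a\to0$. Put
$$
A(\tau)=\int_0^1a(\tau-x)\,dx,\qquad I(\tau)=\frac{a(\tau)}\gamma+2c\int_0^1(1-x)a(\tau-x)\,dx .
$$
By (5.15),
$$
I'=2c(\Phi-A)-2a^2/\gamma. \tag{5.17}
$$
With $m=\pi_\tau[0,1)=1-e^{-A}$, the definition of $B$ gives
$$
\Phi=m-\frac c2m^2+\frac12\iint_{[0,2)^2}k(|x-y|)\{1_{x\wedge y<1}+(1-c)1_{x\vee y<1}\}\,d\pi_\tau d\pi_\tau . \tag{5.18}
$$
In particular, $\Phi-A=o(A)$.

We also have $a+A\le CI$ for large $\tau$. For finite $\gamma$ this follows from $a'\ge-Ca$. For $\gamma=\infty$, we have $A/2\le a\le2A$ and $A'\le2A$, so $A(\tau)\le2e^2a(\tau-x)$ for $0\le x\le1$. By (5.17), it follows that $I'=o(I)$.

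Let $\tau_j\to\infty$. On compact sets, the functions $a(\tau_j+\cdot)/I(\tau_j)$ are bounded by $C+o(1)$. They are asymptotically equicontinuous, by (5.15) for finite $\gamma$ and by $a\sim A$ for $\gamma=\infty$. Every limit $\phi$ is a bounded continuous solution on $\mathbb R$ of
$$
\phi+\frac{\phi'}{2c\gamma}=\int_0^1\phi(\cdot-x)\,dx .
$$
Thus $\phi$ equals its convolution with a probability density. This density is uniform on $[0,1]$ if $\gamma=\infty$, and is that uniform density convolved with an exponential one otherwise. By the theorem of Choquet and Deny (1960), a bounded continuous function on $\mathbb R$ with this property is constant. The definition of $I$ shows that the constant is $1/d$.

Hence $a(\tau-x)\sim\lambda:=I(\tau)/d$ uniformly for $0\le x\le2$. Comparing (5.18) with its value at the constant hazard $\lambda$ gives
$$
\Phi-A=\varphi(\lambda)-\lambda+o(\lambda^2)=\{\kappa/c-1+o(1)\}\lambda^2 .
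$$
By (5.17), $(1/I)'\to2(d-\kappa)/d^2$. Finally, (5.5) and $r=a/\gamma$ give $L\sim I$. This proves (c). ∎
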